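\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Unfolded ISTA without Learned Weights:\\ Universality and Bayes Optimality Exactly beyond Step Size $2/L$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned ISTA (LISTA) makes the matrices of the iterative shrinkage thresholding algorithm trainable. Later work removed most of these parameters again, without determining what is lost. We study the end point of that process: ISTA itself, with one step size and one threshold per iteration. We prove a sharp dichotomy at the classical stability limit $2/L$. If the step sizes are at most $2/L$, the network is Lipschitz with a constant independent of its depth. If they may exceed $2/L$ by any fixed amount, then for almost every dictionary it approximates every odd estimator in mean square, and its loss on symmetric data comes arbitrarily close to the Bayes risk. The approximation is efficient. Any LISTA network, and any odd estimator evaluated by a Boolean circuit, is reproduced with polynomial overhead, and the estimator enters only through the thresholds. Some polynomial overhead is unavoidable. These results concern ideal parameters and the output of the last layer.
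\end{abstract}

\section{Introduction}

Consider the estimation of a vector $x^*\in\R^n$, typically sparse, from
\begin{equation}
b=Ax^*+\varepsilon,
\end{equation}
where $A\in\R^{m\times n}$ is a known dictionary, $m<n$, and $\varepsilon$ is noise. The iterative shrinkage thresholding algorithm (ISTA) \cite{ddd} minimizes the LASSO objective $\frac12\|b-Ax\|^2+\lambda\|x\|_1$ by iterating, from $x^0=0$,
\begin{equation}\label{eq:ista}
x^{k+1}=\eta_{\theta^k}\big(x^k+\gamma^kA^T(b-Ax^k)\big),\qquad k=0,\dots,K-1.
\end{equation}
Here $\eta_\theta(t)=\sign(t)\max(|t|-\theta,0)$ acts entrywise. The classical parameters are $\gamma^k=1/L$ and $\theta^k=\lambda/L$, with $L=\|A\|^2$. LISTA \cite{gl} replaces (\ref{eq:ista}) by the network
\begin{equation}\label{eq:lista}
x^{k+1}=\eta_{\theta^k}\big(W_1^kb+W_2^kx^k\big)
\end{equation}
and chooses all of its parameters to minimize the loss
\begin{equation}\label{eq:loss}
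\E\,\|x^K(b)-x^*\|^2 .
\end{equation}
A layer of (\ref{eq:lista}) has $n^2+mn+1$ parameters, and a layer of (\ref{eq:ista}) has two. This paper determines what those two can achieve.

\subsection{Related Works}

Chen, Liu, Wang and Yin \cite{clwy} showed that a uniformly convergent LISTA with bounded weights satisfies $W_2^k-(I-W_1^kA)\to0$, which eliminates one matrix per layer. They proved linear convergence of the coupled network, LISTA-CP, under a coherence condition. They attributed its performance to two sources: the thresholds, which trace a path of LASSO parameters, and the learned matrices. Their questions are our starting point.

ALISTA \cite{alista} replaces the remaining matrices by multiples of one precomputed matrix, and HyperLISTA \cite{hyper} keeps three hyperparameters. Both analyses again need a coherence condition. Ablin et al.\ \cite{ablin} proved that a network with convergent parameters that converges to the LASSO solution must tend to ISTA with a learned step size. None of these results compares the best loss of a reduced network with the best loss of an unrestricted one.

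Stronger approximation results use free networks as components. Karan et al.\ \cite{karan} showed that unrolled approximate message passing with trainable neural denoisers matches its Bayes version, for Gaussian dictionaries and product priors in the high-dimensional limit. Bamberger et al.\ \cite{bhk} recover sparse vectors with ReLU networks of unrestricted width. Chouzenoux et al.\ \cite{cdp} bound the Lipschitz constant of unfolded forward-backward networks by a recursion over the layers.

Outside sparse recovery, the closest result we know is that of Cuchiero et al.\ \cite{clt}: scalar controls of five generic vector fields can interpolate any finite training set. Steps longer than $2/L$ are known to accelerate gradient descent \cite{ap}. Our proofs borrow the view of a step size schedule as a polynomial \cite{young}, the storage of a tape in the digits of a real number \cite{ss}, the boundedness of successive projections \cite{adw}, and the layerwise counting of sign patterns \cite{bmm}.

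\subsection{Motivations and Contributions}

The questions raised in \cite{clwy} lead to the following three.
\begin{itemize}
\item How many of the parameters of LISTA can be removed before its best loss gets worse?
\item With ideal parameters, how much better than the LASSO solution can the output be?
\item How much acceleration is due to the learned matrices?
\end{itemize}

\textbf{Our Contributions:} we answer these questions for almost every dictionary, with no coherence or sparsity assumption. To our knowledge, this is the first universality theorem for ISTA with scalar parameters.
\begin{itemize}
\item All matrices can be removed. Iteration (\ref{eq:ista}) is a universal approximator of odd maps if and only if its step sizes may exceed $2/L$ (Theorems \ref{thm:nec} and \ref{thm:univ}).
\item In that case the infimum of the loss (\ref{eq:loss}) is the Bayes risk (Theorem \ref{thm:univ}). For noiseless Gaussian $s$-sparse signals it is zero as soon as $m\ge s+1$ (Corollary \ref{cor:sparse}).
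\item Learned matrices, or any other architecture that circuits can evaluate efficiently, reduce the depth at most polynomially (Theorem \ref{thm:poly}). A polynomial reduction does occur (Theorem \ref{thm:lower}).
\end{itemize}

\section{Algorithm Description}

We first show that long steps are necessary, and then describe how they are used. All proofs are in the supplementary material.

\subsection{Necessary Condition for Universality}

Let $\I_K(\Gamma)$ be the set of maps $b\mapsto x^K(b)$ produced by (\ref{eq:ista}) with $0<\gamma^k\le\Gamma$ and $\theta^k\ge0$, and let $\I(\Gamma)=\bigcup_K\I_K(\Gamma)$. The parameters do not depend on $b$. Every map in $\I(\Gamma)$ is odd, as is every LISTA network.

\begin{theorem}[Necessary condition]\label{thm:nec}
For every $A\neq0$ there is a constant $C_A$ such that every map in $\I(2/L)$ is $C_A$-Lipschitz.
\end{theorem}

The constant is independent of the depth and of the thresholds. Hence no continuation strategy with stable steps can approximate an estimator that is steeper than $C_A$.

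\subsection{ISTA with Long Steps}

Let $L=L_1\ge\dots\ge L_m$ be the $m$ largest eigenvalues of $A^TA$, with orthonormal eigenvectors $v_1,\dots,v_m$. Let $P$ be the orthogonal projector onto $\ker A$.

\begin{assume}[Generic dictionary]\label{as:A}
We have $m\ge3$, $n\ge m+3$ and $L_m>0$, and none of the following numbers is zero:
\begin{enumerate}
\item[(i)] $(L_j-L_{j+1})/L$ for $1\le j<m$;
\item[(ii)] $\langle v_j,g\rangle$ for $1\le j\le m$ and nonzero $g\in\{-1,0,1\}^n$;
\item[(iii)] the entries of $P\sign(v_1)$;
\item[(iv)] the $2\times2$ minors of $[v_2\ v_3]$ and the $3\times3$ principal minors of $P$.
\end{enumerate}
\end{assume}

In these dimensions the assumption holds for almost every $A$ (Proposition \ref{prop:gauss}). Some such assumption is needed, since two equal columns of $A$ force two equal entries in every iterate. Let $\omega$ be the smallest modulus of the numbers in (i)--(iv). For $\Gamma>2/L$, our bounds are stated in terms of
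\[
\chi=n+\frac{L}{L_m}+\frac{L}{L-L_2}+\frac1{\Gamma L-2}+\log\frac1\omega+|\log L| .
\]

The construction rests on the decomposition of an iterate as
\begin{equation}\label{eq:split}
x=y+\rho v_1+h,\qquad Ay=b,\quad \rho\in\R,\quad h\in E:=\operatorname{span}(v_2,\dots,v_m).
\end{equation}
A gradient step slightly longer than $2/L$ fixes $y$, shrinks $h$ and enlarges $|\rho|$. So $y$ can serve as a memory and $\rho$ as an amplifier for one bit. A very small threshold \emph{reads} the memory: it deposits information about the signs of $x$ in $\rho$ and barely moves $y$. Once $\rho$ has been amplified, a large threshold \emph{writes}: it adds a known vector multiplied by the bit. Polynomial interpolation steers this vector in the required direction.

\section{Approximation Analysis}

\begin{assume}[Symmetric data]\label{as:data}
The pair $(x^*,b)$ has finite second moments and the same law as $(-x^*,-b)$.
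\end{assume}

This includes Bernoulli--Gaussian signals, with Gaussian noise or without noise.

\begin{theorem}[Universality and Bayes optimality]\label{thm:univ}
Let Assumptions \ref{as:A} and \ref{as:data} hold and let $\Gamma>2/L$. For every odd Borel map $F:\R^m\to\R^n$ with $\E\|F(b)\|^2<\infty$,
\[
\inf_{f\in\I(\Gamma)}\E\|f(b)-F(b)\|^2=0 .
\]
In particular,
\begin{equation}\label{eq:bayes}
\inf_{f\in\I(\Gamma)}\E\|f(b)-x^*\|^2=\E\big\|\E[x^*\mid b]-x^*\big\|^2 .
\end{equation}
\end{theorem}

No estimator has a smaller loss than the right side of (\ref{eq:bayes}). Since LISTA-CP and LISTA contain (\ref{eq:ista}), their infimal losses take the same value.

To compare depths, we measure the cost of an estimator by circuit size. Let $\mathbb F_q=\{j2^{-q}:j\in\mathbb Z,\ |j|<4^q\}$ be a set of fixed-point numbers, encoded in binary. Call $\hat b\in\mathbb F_q^m$ a \emph{rounding} of $b$ if $\|\hat b-b\|_\infty\le2^{-q}$. In case of overflow, $\|b\|_\infty>2^q-1$, every $\hat b$ counts as a rounding.

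\begin{definition}
A NAND circuit $\mathcal C:\mathbb F_q^m\to\mathbb F_q^n$ \emph{evaluates $F$ to accuracy $\epsilon$} if
\[
\E\max_{\hat b}\|\mathcal C(\hat b)-F(b)\|^2\le\epsilon^2,
\]
where the maximum is over the roundings of $b$. Its \emph{size} is the total number of gates, inputs and outputs.
\end{definition}

\begin{assume}\label{as:quant}
For some $D\ge2$ we have $\E\|b\|^4\le D$, and $\Pr(0<|(A^Tb)_i|<t)\le Dt$ for all $i$ and $t>0$.
\end{assume}

\begin{theorem}[Polynomial overhead]\label{thm:poly}
Let Assumptions \ref{as:A}--\ref{as:quant} hold, and let $\Gamma>2/L$, $T\ge1$ and $0<\epsilon\le1$. There are
\[
K\le\poly\big(\chi,\,T,\,\log(D/\epsilon)\big)
\]
and step sizes $\gamma^0,\dots,\gamma^{K-1}\in(0,\Gamma]$ with the following property. For every odd $F$ that a circuit of size at most $T$ evaluates to accuracy $\epsilon$, there are thresholds for which (\ref{eq:ista}) satisfies
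\[
\E\|x^K(b)-F(b)\|^2\le4\epsilon^2 .
\]
\end{theorem}

Here and below, $\poly$ denotes a polynomial with absolute coefficients. Oddness costs nothing in terms of (\ref{eq:loss}): by symmetry and convexity, $(F(b)-F(-b))/2$ has no larger loss than $F$.

\begin{corollary}[ISTA reproduces LISTA]\label{cor:lista}
In the setting of Theorem \ref{thm:poly}, let $F$ be a LISTA network with $K_0$ layers whose thresholds and matrix entries have modulus at most $B_W\ge2$. Then some $f\in\I_K(\Gamma)$ with $K\le\poly(\chi,K_0,\log(B_WD/\epsilon))$ satisfies $\E\|f(b)-F(b)\|^2\le4\epsilon^2$.
\end{corollary}

The overhead cannot be removed, even for the one-layer LISTA-CP network $b\mapsto W^Tb$.

\begin{theorem}[Some overhead is necessary]\label{thm:lower}
Let $A$ be arbitrary and let $b$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$. There is $W\in\{-1,1\}^{m\times n}$ such that, for every $\Gamma$, any $f\in\I_K(\Gamma)$ with $\E\|f(b)-W^Tb\|^2\le\frac14\E\|W^Tb\|^2$ has $K\ge c\sqrt{mn/\log n}$. The constant $c>0$ is absolute.
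\end{theorem}

\textbf{Discussion:} Theorem \ref{thm:poly} separates the two sources of performance identified in \cite{clwy}. With one fixed sequence of step sizes, the path of LASSO parameters $\theta^k/\gamma^k$ can encode every efficiently computable odd estimator. In terms of mean-square expressive power, learned matrices contribute only a polynomial saving in depth. Conversely, when $\chi$ and $\log D$ are polynomial in $n$, a superpolynomial lower bound on the depth of (\ref{eq:ista}) with $\Gamma>2/L$ would give a superpolynomial circuit lower bound for the same task.

Like the loss (\ref{eq:loss}), our theorems concern only the last layer. The intermediate iterates of our construction are exponentially large, so there is no conflict with the necessary conditions of \cite{clwy,ablin}, which assume convergence along the layers. We work in exact arithmetic, and we do not claim that stochastic gradient descent finds these parameters.

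\section{Results for Gaussian Dictionaries}

We now specialize to the random dictionaries on which unfolded networks are usually tested.

\begin{proposition}\label{prop:gauss}
Let $A$ have independent $N(0,1/m)$ entries, with $m\ge3$ and $n\ge m+3$. Then Assumption \ref{as:A} holds almost surely. If $n\ge2m$, then $\chi\le\poly(n)+1/(\Gamma L-2)$ with probability $1-O(1/n)$.
\end{proposition}

Thus the overhead in Theorem \ref{thm:poly} is polynomial in $n$ even for $\Gamma=(2+1/n)/L$. The dichotomy at $2/L$ is already visible in noiseless sparse recovery.

\begin{corollary}[Sharp threshold for sparse recovery]\label{cor:sparse}
Let $m\ge3$ and $n\ge m+3$. Let $x^*$ have a uniformly random support of size $s$ and independent standard normal nonzero entries, and let $b=Ax^*$. For almost every $A$, the infimum of (\ref{eq:loss}) over $\I(\Gamma)$ is
\begin{enumerate}
\item[(a)] zero if $s<m$ and $\Gamma>2/L$;
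\item[(b)] positive if $s>m/2$ and $\Gamma\le2/L$.
\end{enumerate}
\end{corollary}

For comparison, the coherence conditions of \cite{clwy,alista,hyper} force $s=O(\sqrt m)$ when $n\ge2m$. Those guarantees hold for every signal and come with a rate. Part (a) is an average over signals and gives no bound on the depth.

\section{Conclusions}

For almost every dictionary, ISTA with scalar parameters is universal exactly when its steps may exceed $2/L$. It then approaches the Bayes risk, and it reproduces LISTA with a polynomial overhead that cannot be avoided. Three questions remain open: whether the approximation can be made uniform, whether it survives when $\theta^k/\gamma^k$ is held constant, and how much of it survives when every layer must be a good estimate.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\paragraph{Some notation} Norms are Euclidean or operator norms, and $\sign(0)=0$. Put $H=A^TA/L$, $\lambda_j=L_j/L$ and $y^0=A^+b$, where $A^+$ is the pseudoinverse. From now on step sizes are measured in units of $1/L$, so a layer is the map
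\[
x\mapsto\eta_\theta\big(x-\gamma H(x-y^0)\big).
\]

\section{Proof of Theorem \ref{thm:nec}}

We need a uniform form of the theorem of \cite{adw}, and include a proof.

\begin{lemma}\label{lem:proj}
For every finite set $U$ of unit vectors there is $C$ with the following property. If $\Phi$ is a composition of orthogonal projections onto affine hyperplanes that have normals in $U$ and lie within distance $r$ of the origin, then $\|\Phi(0)\|\le Cr$.
\end{lemma}

\begin{proof}
By scaling, let $r=1$. Let $V$ be the span of the normals that occur. We show by induction on $d=\dim V$ that $\|\Phi(0)\|\le C_d$, and that the linear part of $\Phi$ has norm at most $q_d<1$ on $V$. The constants are taken nondecreasing, with $C_0=q_0=0$.

Cut $\Phi$, in order of application, into shortest blocks whose normals span $V$, followed by a remainder whose normals span less. Each block is $Q\circ\Phi'$, where the normals of $\Phi'$ span a hyperplane $V'$ of $V$ and the normal $u$ of $Q$ is not in $V'$. It maps $0$ to a point of norm at most $C_{d-1}+1$.

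Write a unit vector of $V$ as $x'+x''$ with $x'\in V'$ and $x''\perp V'$. The linear part of $\Phi'$ maps it to $\tilde x+x''$, where $\tilde x\in V'$ and $\|\tilde x\|\le q_{d-1}\|x'\|$. This is strictly shorter if $x'\ne0$. If $x'=0$, then $\langle u,x''\rangle\neq0$, so the linear part of $Q$ shortens it. The triples $(x',x'',\tilde x)$ form a compact set, and there are finitely many pairs $(V',u)$. Hence every block contracts $V$ by a common factor $q_d<1$. The orbit of $0$ stays in $V$, so $C_d=(C_{d-1}+1)/(1-q_d)+C_{d-1}$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Fix $b,b'$, and put $c=A^+(b-b')$ and $u^k=x^k(b)-x^k(b')$. Let $R_j$ be the reflection in $\{u:\langle v_j,u-c\rangle=0\}$, and let $Q_i$ be the projection onto $\{u:u_i=0\}$.

A gradient step acts on $u^k$ as the composition over $j$ of the maps $(1-t_j)\mathrm{Id}+t_jR_j$, where $t_j=\gamma\lambda_j/2\in[0,1]$. Thresholding multiplies each entry of the difference by a number in $[0,1]$, so it acts as a composition of maps $(1-t)\mathrm{Id}+tQ_i$ with $t\in[0,1]$. All these maps are affine. Therefore $u^K$ is a convex combination of points $w(0)$, where $w$ is a word in the $R_j$ and $Q_i$.

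The $R_j$ commute and generate a finite group $\mathcal G$ of isometries. Their linear parts depend only on $A$, and $\|g(0)\|\le2\|c\|$ for $g\in\mathcal G$. Every word equals an element of $\mathcal G$ applied after a composition of projections $gQ_ig^{-1}$ with $g\in\mathcal G$. Lemma \ref{lem:proj} gives $\|w(0)\|\le2(C+1)\|c\|\le2(C+1)\|A^+\|\,\|b-b'\|$.
\end{proof}

\section{Programming ISTA}

Throughout this section Assumption \ref{as:A} holds, and dependence on $A$ and $\Gamma>2/L$ is not mentioned. Put
\[
v=v_1,\qquad a=P\sign(v),\qquad \nu=\langle v,\sign(a)\rangle,\qquad \mu=\min(\Gamma L-2,\,1-\lambda_2).
\]
Then $\omega\le|\nu|\le\sqrt n$, and all entries of $a$ and of the $v_j$ have modulus at least $\omega$. Let $\Pi$ be the orthogonal projector onto $E$. We call $(y,\rho,h)$ in (\ref{eq:split}) the \emph{state}, and use three facts.
\begin{itemize}
\item A gradient step maps the state to $(y,(1-\gamma)\rho,(I-\gamma H)h)$. Adding $z$ to $x$ adds $(Pz,\langle v,z\rangle,\Pi z)$ to the state.
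\item Thresholding adds a vector of norm at most $\sqrt n\,\theta$. This vector is $-\theta\sign(x)$ if every nonzero entry of $x$ has modulus at least $\theta$.
\item An extra thresholding can be appended to any layer, because $\eta_\theta\circ\eta_{\theta'}=\eta_{\theta+\theta'}$.
\end{itemize}
All our step sizes lie in $[1/2,2+\mu]$. Hence $|1-\gamma|\le2$, and $I-\gamma H$ is nonexpansive on $E$. If the thresholds sum to $\Theta$, then for every $b$ and at every layer
\begin{equation}\label{eq:apriori}
\|y\|,\ \|h\|\le\|y^0\|+\sqrt n\,\Theta .
\end{equation}

\subsection{Adding a vector multiplied by a bit}

\begin{lemma}[Steering]\label{lem:steer}
Let $0<\zeta\le Y$ and $d\in\R$, and put $X=(2+|d|)Y/\zeta$. Let $z\in\operatorname{span}(a)\oplus E$ with $\|z\|\le Y$. There is a block of at most $\poly(\chi)\log X$ layers, with thresholds summing to at most $2^{\poly(\chi)}\|z\|$, that maps every state with $\|y\|,\|h\|\le Y$ and $|\rho|\ge\zeta$ to
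\[
y+\sign(\rho)z+\rho'v+Mh,\qquad |\rho'-d\rho|\le|d|\zeta .
\]
Here $M:E\to E$ is linear, $\|M\|\le\zeta/Y$ and $\|M^{-1}\|\le X^{\poly(\chi)}$. The step sizes and $M$ depend only on $d$ and $Y/\zeta$.
\end{lemma}

\begin{proof}
\textbf{Step 1: step sizes.} Choose $\gamma_+\in[2+\mu/2,2+\mu]$ at distance at least $\mu/(4m)$ from each of $1/\lambda_2,\dots,1/\lambda_m$. Then
\[
\lambda_m\mu/(4m)\le|1-\gamma_+\lambda_j|\le1-\min(\mu,\lambda_m),\qquad j\ge2 .
\]
The matrix $B=I-(1+\mu)H$ has eigenvalue $1$ on $\ker A$, $-\mu$ on $v$, and $\xi_j=1-(1+\mu)\lambda_j\in[\mu^2,1)$ on $v_j$ for $j\ge2$. Take $\ell$ with $\ell+m$ even, and put
\[
G=(-\mu)^{m+1}(1-\gamma_+)^\ell<0,\qquad \kappa=d/G .
\]
The block has $\ell$ layers with step $\gamma_+$ and threshold $0$, then $m+1$ layers with step $1+\mu$ and thresholds $\theta_m,\dots,\theta_0$ in this order, and finally one layer with step $1-\kappa$ and threshold $0$. Let $M$ be the restriction to $E$ of $(I-(1-\kappa)H)B^{m+1}(I-\gamma_+H)^\ell$.

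Let $C=2^{\poly(\chi)}$ be the constant of Step 2, which does not depend on $\ell$. Some $\ell\le\poly(\chi)\log X$ ensures
\begin{equation}\label{eq:ell}
|\kappa|\le\mu/2,\qquad \|M\|\le\zeta/Y,\qquad \omega|G|\zeta\ge(2+2\sqrt n\,C)Y .
\end{equation}
Then $1-(1-\kappa)\lambda_j\ge\mu/2$ for $j\ge2$, and the bound on $M^{-1}$ follows.

\textbf{Step 2: thresholds.} Write $z=z_0a+\sum_{j\ge2}z_jv_j$. We want a polynomial $\pi$ with
\[
\pi(1)=z_0,\qquad \pi(\xi_j)=\frac{z_j}{(1-(1-\kappa)\lambda_j)\langle v_j,\sign(v)\rangle},\quad j\ge2 .
\]
The $m$ nodes are at least $\min(\omega,\lambda_m)$ apart. Lagrange interpolation gives a solution of degree less than $m$ with coefficients of modulus at most $2^{\poly(\chi)}\|z\|$. The polynomial $(1-\xi)\prod_{j\ge2}(\xi_j-\xi)$ vanishes at all nodes, and its coefficient of $\xi^t$ has sign $(-1)^t$ and modulus at least $\mu^{2m}$. Adding a multiple of it gives a solution
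\[
\pi(\xi)=\sum_{t=0}^m(-1)^t\theta_t\xi^t,\qquad \theta_t\ge0,\qquad \sum_t\theta_t\le C\|z\| .
\]

\textbf{Step 3: the action of the block.} Let $\tau=\sign(\rho)$. Just before the thresholding by $\theta_t$, the iterate is $(-\mu)^{-t}G\rho\,v$ plus a vector of norm at most $(2+\sqrt n\,C)Y$. By (\ref{eq:ell}), its entries have modulus at least $\theta_t$ and its sign vector is $-(-1)^t\tau\sign(v)$. So this thresholding adds $\tau(-1)^t\theta_t\sign(v)$, which is then multiplied by $B^t$. Before the last layer the iterate is therefore
\[
y+G\rho\,v+B^{m+1}(I-\gamma_+H)^\ell h+\tau\,\pi(B)\sign(v).
\]
The last layer turns the components of $\pi(B)\sign(v)$ in $\ker A\oplus E$ into $z$. It also gives $\rho'=\kappa(G\rho+\tau\pi(-\mu)\|v\|_1)$. Finally, $|\pi(-\mu)|\,\|v\|_1\le\sqrt n\,CY\le|G|\zeta$.
\end{proof}

If $\sign(\rho)=\pm\sigma$ for a bit $\sigma\in\{-1,1\}$, with the sign $\pm$ known in advance, we can add $\sigma z$ by applying the lemma to $\pm z$. We do so without comment.

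\subsection{Executing instructions}

An \emph{instruction} acts on a vector $w\in\R^n$. It is either ``add $z$'' or ``if $w_i>t$, add $z$'', with $z\in\ker A$. The \emph{margin} of a test is $|w_i-t|$. Define
\[
\tau(b)=\sign\langle v,\sign(Hy^0)\rangle .
\]
This function is odd, and by (ii) it equals $\pm1$ for every $b\ne0$. Call $b$ \emph{$\delta$-admissible} if $\|y^0\|\le1$, $\tau(b)=1$, and every nonzero entry of $Hy^0$ has modulus at least $\delta$.

\begin{lemma}[Instructions]\label{lem:instr}
Consider $J\ge1$ instructions with $\|z\|,|t|\le R$, where $R\ge1$, and let $0<\delta<1$. There is a network of at most $J\poly(\chi)\log(2JR/\delta)$ layers, with thresholds summing to at most $2^{\poly(\chi)}J^2R$, whose final state has $\rho=0$ for every $b$. Suppose that $b$ is $\delta$-admissible and that the instructions, run from $w=y^0$, have all margins at least $\delta$ and end at $w^{\rm end}$. Then the final state satisfies $\|y-w^{\rm end}\|\le\delta$ and $\|h\|\le\delta$. The step sizes depend only on $\delta$, $R$, and the types and indices $i$ of the instructions.
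\end{lemma}

\begin{proof}
Put
\[
\Lambda=\frac{2JR+2}{\omega},\qquad \theta_*=\frac{\delta}{10\sqrt n\,J},\qquad \zeta=\frac{\omega^2\theta_*}{2\sqrt n}.
\]
Between operations we maintain
\begin{equation}\label{eq:inv}
y=\Lambda a+w+e,\qquad \|e\|\le\delta/2,
\end{equation}
where $w$ is the exact value, so that $\|w\|\le2JR$. The number $R_1=2\sqrt n\,\Lambda$ then bounds $\|y\|$, $\|\Lambda a\|$, and every $\|z\|$ and $|t+\Lambda a_i|$.

We call Lemma \ref{lem:steer} $O(nJ)$ times, always with the above $\zeta$. All steered vectors and all other thresholds will have size at most $2^{\poly(\chi)}R_1$. This gives the stated sum of thresholds, whatever $Y$ is. By (\ref{eq:apriori}), one value $Y=2^{\poly(\chi)}J^2R$ is therefore valid in all calls, and $\|Mh\|\le\zeta$ in each.

We use the following vectors of $E$:
\[
u^i=(v_3)_i\,v_2-(v_2)_i\,v_3,\qquad \tilde e^i=v_2/(v_2)_i .
\]
The $i$th entry of $u^i$ is zero, and its other entries have modulus at least $\omega$ by (iv). The $i$th entry of $\tilde e^i$ is $1$, and $\|\tilde e^i\|\le1/\omega$.

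\textbf{Step 1: writing.} Suppose that $|\rho|\ge\zeta$ and $\|y\|\le R_1$, and let $\sigma=\sign(\rho)$. We add exactly $\sigma z$ to $y$, for any $z\in\ker A$ with $\|z\|\le R_1$.

Consider the $4n$ vectors $g=2\omega^{-2}\iota\,u^i+\iota'\tilde e^i$ with $\iota,\iota'\in\{-1,1\}$. Their entries have modulus at least $1$, and $\sign(g)=\iota\sign(u^i)+\iota'e_i$. The numbers $\theta_g=R_1-\iota'z_i/4\in[R_1/2,2R_1]$ satisfy
\[
\sum_g\theta_g\sign(g)=-z .
\]
For each $g$ in turn, steer with $d=0$ to the iterate $y+12n^{3/2}R_1\sigma g+Mh$, and threshold by $\theta_g$. Throughout, $\|y\|\le9n^{3/2}R_1$, so the thresholding adds $-\sigma\theta_g\sign(g)$. It leaves $\rho=-\sigma\theta_g\langle v,\sign(g)\rangle$. This is a known multiple of $\sigma$ of modulus at least $\zeta$, as the next call requires. The total change of $y$ is $\sigma Pz=\sigma z$.

\textbf{Step 2: starting.} The first layer has step $1$ and threshold $\theta_*$. Before thresholding, the iterate is $Hy^0$, with $y=y^0$ and $\rho=0$. Afterwards $\rho=-\theta_*\langle v,\sign(Hy^0)\rangle\le-\omega\theta_*$. Step 1 now adds $\Lambda a$ to $y$, which establishes (\ref{eq:inv}).

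\textbf{Step 3: adding a constant.} A \emph{reset} consists of $\lceil\lambda_m^{-1}\log(Y/\zeta)\rceil$ layers with step $1$ and threshold $0$. It gives $\rho=0$ and $\|h\|\le\zeta$. By (\ref{eq:inv}), the iterate then has sign vector $\sign(a)$ and entries of modulus at least $1$. Thresholding by $\theta_*$ gives $\rho=-\theta_*\nu$. The sign of $\rho$ is known, so Step 1 executes ``add $z$''.

\textbf{Step 4: testing.} Let $\sigma=\sign(w_i-t)$ and $c=\langle v,\sign(u^i)\rangle$. Produce $\rho=-\theta_*\nu$ as in Step 3. Then steer with $d=-c/\nu$ to the iterate
\[
y+4\omega^{-2}R_1u^i-(t+\Lambda a_i)\tilde e^i+\rho'v+Mh,\qquad |\rho'-\theta_*c|\le\omega\theta_*/2 .
\]
Its $i$th entry differs from $w_i-t$ by at most $\delta/2+2\sqrt n\,\theta_*\le\delta-\theta_*$. Its other entries have the signs of $u^i$ and modulus at least $1$. Thresholding by $\theta_*$ gives
\[
\rho=\rho'-\theta_*\big(c+\sigma\langle v,e_i\rangle\big).
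\]
This has modulus at least $\omega\theta_*/2\ge\zeta$ and sign $-\sigma\sign\langle v,e_i\rangle$. Add $\sigma z/2$ by Step 1, and then $z/2$ by Step 3. This executes ``if $w_i>t$, add $z$''.

\textbf{Step 5: finishing.} After the last instruction, add $-\Lambda a$ by Step 3 and reset. Only the thresholdings by $\theta_*$ contribute to $e$. There are at most $5J$ of them, so $\|e\|\le5J\sqrt n\,\theta_*=\delta/2$. The depth bound follows from Lemma \ref{lem:steer}. The values of $z$ and $t$ have affected only thresholds.
\end{proof}

\subsection{Producing the output}

Instructions cannot leave the affine space $\{Ay=b\}$. The next lemma converts bits stored in $y$ into components along $v$ and $E$, and erases them.

\begin{lemma}[Readout]\label{lem:read}
Let $z_1,\dots,z_N\in E$ have norm at most $1$, and let $|\alpha|\le1$. There are $\psi_1,\dots,\psi_N\in\ker A$ and a block of $\poly(\chi,N)$ layers with the following property. For all $\sigma\in\{-1,1\}^N$, $\|y^*\|\le N+2$ and $\|h^*\|\le1$, the block maps the state $(y^*+\sum_k\sigma_k\psi_k,\,0,\,h^*)$ to within $\|h^*\|+2^{-N}|\alpha|$ of
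\[
y^*+\sum_k\sigma_kz_k+\alpha\Big(\sum_k2^{k-N}\sigma_k\Big)v .
\]
The norms $\|\psi_k\|$ and the sum of the thresholds are at most $2^{\poly(\chi,N)}$. The step sizes depend only on $N$ and $\alpha$.
\end{lemma}

\begin{proof}
\textbf{Step 1: scales.} Put $\vartheta=\omega/(6\sqrt n)$. For scales $S_k$ chosen below, let
\[
t_k=\vartheta S_k,\qquad \psi_k=S_ka+t_kP\sign(a),\qquad Y_k=2\sqrt n\,S_k,\qquad \zeta_k=2^{-N-1}|\nu|t_k .
\]
The ratio $Y_k/\zeta_k$ depends on neither $k$ nor $S_k$. For this ratio, Lemma \ref{lem:steer} gives a bound $Q=2^{\poly(\chi,N)}$ on $\|M^{-1}\|$ that is valid for all $|d|\le1$. Put
\[
S=\frac{(2N+3+4\sqrt n)\,Q}{\omega\vartheta},\qquad S_k=S^{N+1-k},\qquad d_k=\frac1{2S}\ \ (k<N),\qquad d_N=-\frac{\alpha}{\nu t_N}.
\]
Then all $|d_k|\le1$. Let $M_k$ be the map that Lemma \ref{lem:steer} associates with $d_k$.

\textbf{Step 2: the invariant.} The block has $N$ rounds. We claim that before round $k$
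\[
y=y^*+\sum_{l\ge k}\sigma_l\psi_l,\qquad |\rho|\le\sqrt n\,t_k,\qquad
h=M_{k-1}\cdots M_1h^*+(M_N\cdots M_k)^{-1}\sum_{l<k}\sigma_lz_l .
\]
This holds for $k=1$. If it holds for $k$, the choice of $S$ gives
\[
\|y^*\|+\sum_{l>k}\|\psi_l\|+\|h\|\le N+3+4\sqrt n\,S_k/S+NQ^{N+1-k}\le t_k .
\]
So the iterate is within $3\sqrt n\,t_k$ of $\sigma_kS_ka$, whose entries have modulus at least $6\sqrt n\,t_k$.

Round $k$ first thresholds by $t_k$, which therefore adds $-\sigma_kt_k\sign(a)$. Write the resulting $\rho$ as $-\nu t_kr_k$. The round then steers, with parameters $Y_k,\zeta_k,d_k$, so as to add
\[
\sign(r_k)\Big(-S_ka+t_kM_k\Pi\sign(a)+(M_N\cdots M_{k+1})^{-1}z_k\Big).
\]
This vector, $y$ and $h$ all have norm at most $Y_k$.

The earlier rounds give $r_1=\sigma_1$ and $r_{l+1}=\sigma_{l+1}+(r_l+\delta_l)/2$ for $l<k$, where $|\delta_l|\le2^{-N-1}$ is the steering error. Hence $r_k$ is within $2^{-N-1}$ of $\sum_{l\le k}2^{l-k}\sigma_l$. This sum has sign $\sigma_k$ and modulus in $[2^{1-k},2-2^{1-k}]$. It follows that $\sign(r_k)=\sigma_k$, that $|\rho|\ge\zeta_k$ as Lemma \ref{lem:steer} requires, and that $|r_k+\delta_k|\le2$. This proves the invariant for $k+1$ when $k<N$.

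After round $N$ we have $y=y^*$, $h=M_N\cdots M_1h^*+\sum_k\sigma_kz_k$ and $\rho=\alpha(r_N+\delta_N)$, which proves the lemma.
\end{proof}

\subsection{Running a program}

A \emph{program} of length $N$ defines bits successively by
\begin{equation}\label{eq:prog}
\beta_k=\one\Big\{y^0_{i_k}+\sum_{l<k}c_{kl}\beta_l>t_k\Big\},\qquad i_k\ge3,\quad |c_{kl}|,|t_k|\le8 .
\end{equation}
With $\sigma_k=2\beta_k-1$, its \emph{output} is
\[
\Phi(b)=y^0+\sum_k\sigma_kz_k+\alpha\Big(\sum_k2^{k-N}\sigma_k\Big)v,\qquad z_k\perp v,\quad \|z_k\|,|\alpha|\le1 .
\]

\begin{lemma}[Programs]\label{lem:prog}
There is $\Omega_N=2^{\poly(\chi,N)}$ such that, for every program of length $N$ and every $0<\delta<1$, some $f\in\I_K(\Gamma)$ with $K\le\poly(\chi,N)\log(2/\delta)$ satisfies:
\begin{enumerate}
\item[(a)] $\|f(b)\|\le2\|y^0\|+\Omega_N$ for every $b$;
\item[(b)] $\|f(b)-\Phi(b)\|\le2\delta+2^{-N}|\alpha|$ if $b$ is $\delta$-admissible and all tests (\ref{eq:prog}) have margin at least $\delta$.
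\end{enumerate}
The step sizes depend only on $\delta$, $\alpha$ and $i_1,\dots,i_N$.
\end{lemma}

It will be essential that $\Omega_N$ does not depend on $\delta$.

\begin{proof}
By (iv), every $3\times3$ principal submatrix of $P$ has smallest eigenvalue at least $\omega$. So there are $\phi^1,\dots,\phi^n\in\ker A$, of norm at most $1/\omega$, as follows. The first two entries of $\phi^1$ are $(1,0)$, and those of $\phi^2$ are $(0,1)$. For $i\ge3$, the entries $1,2,i$ of $\phi^i$ are $(0,0,1)$.

Take $\psi_k$ from Lemma \ref{lem:read}, applied to the vectors $\Pi z_k$ and to $\alpha$. Put $U=8(1+N+\sum_k\|\psi_k\|)$. We store the bits in $w$ as the summand $U\sum_k2^k\beta_k\phi^1$, where bits not yet computed are $0$.

\textbf{Step 1: scanning.} Given $g_1,\dots,g_N\in\ker A$, a \emph{scan} is the list of instructions
\begin{align*}
&\text{for }k=N,\dots,1:&&\text{if }w_1>(2^k-\tfrac12)U,\text{ add }-2^kU\phi^1+2^{N+1-k}U\phi^2+g_k;\\
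&\text{for }k=1,\dots,N:&&\text{if }w_2>(2^{N+1-k}-\tfrac12)U,\text{ add }2^kU\phi^1-2^{N+1-k}U\phi^2 .
\end{align*}
Suppose that everything other than the stored bits contributes at most $U/4$ in modulus to $w_1$ and $w_2$. Then each test reads the leading bit $\beta_k$ with margin at least $U/4$. The first line moves the bits to coordinate $2$ in reverse order, and the second moves them back. The net effect is to add $\sum_k\beta_kg_k$.

\textbf{Step 2: computing $\beta_k$.} Let $i=i_k$. Scan with $g_l=(c_{kl}-2^lU\phi^1_i)\phi^i$ for $l<k$ and $g_l=0$ otherwise. These vectors vanish in coordinates $1$ and $2$. Afterwards $w_i=y_i^0+\sum_{l<k}c_{kl}\beta_l$. Execute ``if $w_i>t_k$, add $2^kU\phi^1$'', and scan again with the vectors $-g_l$.

\textbf{Step 3: output.} For $k=N,\dots,1$, execute ``if $w_1>(2^k-\frac12)U$, add $-2^kU\phi^1+2(Pz_k+\psi_k)$''. By the choice of $U$, these tests again read $\beta_k$ with margin at least $U/4$. Then add $-\sum_k(Pz_k+\psi_k)$. The result is
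\[
w^{\rm end}=y^0+\sum_k\sigma_k(Pz_k+\psi_k).
\]
We have used $O(N^2)$ instructions, with $R=2^{\poly(\chi,N)}$. Lemma \ref{lem:instr} followed by Lemma \ref{lem:read} gives (b), the depth bound and the claim on the step sizes.

\textbf{Step 4: arbitrary inputs.} The thresholds sum to at most $2^{\poly(\chi,N)}$, independently of $\delta$, so (\ref{eq:apriori}) bounds $y$ and $h$. For every $b$ we have $\rho=0$ before the readout. Each of its $\poly(\chi,N)$ layers at most doubles $|\rho|$ and then adds at most $\sqrt n$ times its threshold. This proves (a).
\end{proof}

\section{Proofs of Theorems \ref{thm:univ} and \ref{thm:poly}}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Assumption \ref{as:quant} is used only in Step 4. Let $\mathcal C$ be the circuit, so that $q\le T$, and put $e(b)=\max_{\hat b}\|\mathcal C(\hat b)-F(b)\|$. Write $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$ and
\[
\mathcal T(r)=\big\|y^0\,\one\{\|y^0\|>r\}\big\|_{L^2},
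\]
which tends to $0$ as $r\to\infty$.

\textbf{Step 1: the program.} Choose $R_0\ge\sqrt n\,2^T(1+\|A^+\|)$ with $2\sqrt n\,\mathcal T(R_0)\le\epsilon/10$. Let $p=\poly(\chi,T,\log(R_0/\epsilon))$ be a sufficiently large number of digits. Put $\Delta=2^{1-p}R_0$, and let $o\in[0,\Delta)$ be an offset chosen later. For each $i\ge3$, perform the binary search
\begin{equation}\label{eq:search}
\beta_k=\one\Big\{y_i^0>-R_0+o+\Delta\Big(2^{p-k}+\sum_{l<k}2^{p-l}\beta_l\Big)\Big\},\qquad k=1,\dots,p .
\end{equation}
If $\|y^0\|\le R_0$, these bits determine $y^0_3,\dots,y^0_n$ to within $2\Delta$, without knowledge of $o$. Since $y^0\perp\phi^1,\phi^2$, the entries $y_1^0,y_2^0$ are linear functions of the others, with coefficients of modulus at most $1/\omega$. Also $b=Ay^0$.

Fixed-point arithmetic on these bits therefore produces $\hat y\in[-R_0,R_0]^n$ and $\hat b\in\mathbb F_q^m$ such that, if $\|y^0\|\le R_0$, then $\|\hat y-y^0\|\le\epsilon/20$ and $\hat b$ is a rounding of $b$. If $\|y^0\|>R_0$, then $\|b\|_\infty>2^q$. In that case $\hat b$ is still a rounding, and $\|\hat y-y^0\|\le2\sqrt n\|y^0\|$.

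The vector $\hat z=\mathcal C(\hat b)-\hat y$ has norm at most $R_1=2\sqrt nR_0$. Compute each of its coordinates, in an orthonormal basis containing $v$, to within $2^{1-p}R_1$ and in the form $R_1\sum_{j=1}^p\pm2^{-j}$. For a digit of a coordinate orthogonal to $v$, let $z_k$ be $2^{-j}R_1$ times that basis vector. For all other bits let $z_k=0$. List the digits of the $v$-coordinate last, with the most significant at the end, and put $\alpha=R_1/2$. The earlier bits then change the $v$-coordinate by at most $2^{-p}R_1$. For our $p$,
\[
\|\Phi(b)-y^0-\hat z\|+2^{-N}\alpha\le\epsilon/20 .
\]
Everything after (\ref{eq:search}) is a NAND circuit of polynomial size. By inserting idle gates, we make the total number of bits $N=\poly(\chi,T,\log(R_0/\epsilon))$ independent of $\mathcal C$.

\textbf{Step 2: rescaling.} Choose $R\ge R_1$ with $(\Omega_N+3)\mathcal T(R)\le\epsilon/10$. Divide the tests (\ref{eq:search}), the $z_k$ and $\alpha$ by $R$. Express the NAND of two bits $\beta,\beta'$ as
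\[
\one\{y_3^0/R-4\beta-4\beta'>-6\}.
\]
This test is correct, with margin at least $1$, whenever $\|y^0\|\le R$. We obtain a program for the input $b/R$. Let $\tilde f$ be given by Lemma \ref{lem:prog}, with $\delta\le\epsilon/(40R)$, and put $f(b)=R\tilde f(b/R)$. This only multiplies the thresholds by $R$, so $f\in\I_K(\Gamma)$.

\textbf{Step 3: the error.} Let $\mathcal B$ be the event that some entry of $Hy^0$ has modulus in $(0,R\delta)$, or that one of the numbers $\pm y^0_i$ is within $R\delta$ of $o+\Delta\mathbb Z$. By averaging over $o$, we can choose $o$ so that
\begin{equation}\label{eq:bad}
\Pr(\mathcal B)\le\sum_i\Pr\big(0<|(Hy^0)_i|<R\delta\big)+4nR\delta/\Delta .
\end{equation}
The right side tends to $0$ with $\delta$. Choose $\delta$ so that $(\Omega_N+3)R\Pr(\mathcal B)^{1/2}\le\epsilon/10$.

Suppose that $b\neq0$, $\|y^0\|\le R$ and $\mathcal B$ fails. Then Lemma \ref{lem:prog}(b) applies to $\tau(b)b/R$, and $f-F$ is odd. If $b=0$, then $f(b)=F(b)=0$. For all other $b$ we use Lemma \ref{lem:prog}(a) and $\|F(b)\|\le e(b)+R$. Together these give
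\begin{align*}
\|f(b)-F(b)\|\le{}&\max\big(e(b),e(-b)\big)+\tfrac3{20}\epsilon+2\sqrt n\,\|y^0\|\one\{\|y^0\|>R_0\}\\
&+(\Omega_N+3)\|y^0\|\one\{\|y^0\|>R\}+(\Omega_N+3)R\,\one_{\mathcal B}.
\end{align*}
Since the law of $b$ is symmetric, $\|f(b)-F(b)\|_{L^2}\le(\sqrt2+\frac3{20}+\frac3{10})\epsilon<2\epsilon$. The numbers $N,R,\delta,\alpha$ and the indices $i_k$ do not depend on $\mathcal C$, so neither do the step sizes.

\textbf{Step 4: the depth.} Assumption \ref{as:quant} gives $\mathcal T(r)^2\le\|A^+\|^4D/r^2$, and it bounds the right side of (\ref{eq:bad}) by $nR\delta(DL+4/\Delta)$. Hence $\log R_0$, $N$, $\log R$ and $\log(1/\delta)$ can be taken, in this order, to be at most $\poly(\chi,T,\log(D/\epsilon))$. Lemma \ref{lem:prog} bounds $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Given $0<\epsilon\le1$, choose a continuous, compactly supported $F_0$ with $\|F_0(b)-F(b)\|_{L^2}\le\epsilon/2$. It is bounded and uniformly continuous, and the probability of overflow tends to $0$ as $q\to\infty$. So for large $q$, a lookup table of the rounded values of $F_0$ on $\mathbb F_q^m$ evaluates $F$ to accuracy $\epsilon$. Steps 1--3 above give $f\in\I(\Gamma)$ with $\|f(b)-F(b)\|_{L^2}\le2\epsilon$.

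By symmetry, $F(b)=\E[x^*\mid b]$ has an odd version. Equation (\ref{eq:bayes}) follows from $\E\|f(b)-x^*\|^2=\E\|F(b)-x^*\|^2+\E\|f(b)-F(b)\|^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lista}]
Put $\Lambda=(2nB_W)^{K_0}$. Every layer of $F$ has output of norm at most $\Lambda\|b\|$, and a perturbation of the input or of a layer is amplified by at most $\Lambda$. Hence, for $\|b\|\le2^{q-2}/\Lambda$, fixed-point evaluation with $\poly(n,K_0,q)$ gates has error $O(\sqrt n\Lambda2^{-q})$. For larger $b$, any output in $\mathbb F_q^n$ has error $O(\sqrt n\Lambda\|b\|)$. By the fourth moment bound, such $b$ contribute $O(n\Lambda^4D4^{-q})$ to the mean square error. So $q=O(\log(n\Lambda D/\epsilon))$ gives accuracy $\epsilon$, and Theorem \ref{thm:poly} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We use the following bound \cite{pr}: $M$ real polynomials of degree at most $d$ in $r$ variables realize at most $(CMd)^r$ sign vectors, where $C$ is absolute.

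Fix $K$. We allow $\gamma^k=\theta^k=0$, so that all smaller depths are included. Run the network on $e_1,\dots,e_m$. Once the branches of $\eta$ taken in the earlier layers are fixed, the $mn$ inputs to the next thresholding are polynomials of degree at most $K$ in the $2K$ parameters. Comparing them with $\pm\theta^k$ has at most $(2CmnK)^{2K}$ outcomes. So the signs of the $mn$ outputs take at most $(2CmnK)^{2K^2}$ values.

We have $\E\|W^Tb\|^2=n$. If the mean square error is at most $n/4$, then the output signs, with $0$ counted as $-1$, differ from $W$ in at most $mn/4$ places. By Hoeffding's inequality, one sign pattern is this close to at most a fraction $e^{-mn/8}$ of all $W$. Some $W$ is therefore missed whenever $2K^2\log(2CmnK)<mn/8$. This holds for $K\le c\sqrt{mn/\log n}$.
\end{proof}

\section{Proofs of Proposition \ref{prop:gauss} and Corollary \ref{cor:sparse}}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
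\textbf{Step 1: eigenvectors.} We may take $v_1,\dots,v_m$, together with a basis of $\ker A$, to be the columns of a Haar orthogonal matrix. We treat (iii) by considering $(Pg)_i$ for every fixed $g\in\{-1,1\}^n$. Each resulting number in (ii)--(iv) has modulus below $t\le1$ with probability at most $\poly(n)t^{1/12}$, for the following reasons.
\begin{itemize}
\item $\langle v_j,g\rangle$ is distributed as $\|g\|$ times a coordinate of a uniform unit vector.
\item $Pe_i=P_{ii}e_i+\sqrt{P_{ii}(1-P_{ii})}\,u$, where $u$ is a uniform unit vector in $e_i^\perp$, independent of $P_{ii}$. The variable $\langle u,g\rangle$ has bounded density. Each of $P_{ii}$ and $1-P_{ii}$ is at least the square of an entry of the Haar matrix.
\item A $k\times k$ minor of a Haar matrix is a Gaussian $k\times k$ determinant divided by the volume spanned by $k$ Gaussian vectors in $\R^n$. For $k\le3$ its modulus is below $t$ with probability at most $O(t^{1/6})+n^{3/2}t^{1/2}$. By the Cauchy--Binet formula, a $3\times3$ principal minor of $P$ is at least the square of such a minor.
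\end{itemize}
These $\poly(n)3^n$ numbers are thus almost surely nonzero. By a union bound, their moduli all exceed $2^{-O(n)}$ with probability at least $1-1/n$.

\textbf{Step 2: eigenvalues.} The ordered singular values $s_j$ of $\sqrt mA$ have joint density proportional to
\[
\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{n-m}e^{-s_i^2/2}.
\]
They are therefore almost surely distinct and positive. For $n\ge2m$, they lie in $[\sqrt n/10,3\sqrt n]$ except with exponentially small probability \cite{ds}.

Given $s_2,\dots,s_m$, the density of $s_1$ on $(s_2,\infty)$ is an increasing function times $e^{-s_1^2/2}$. If $s_2\le3\sqrt n$, the latter factor varies by at most $e^4$ on $[s_2,s_2+n^{-1/2}]$. So $s_1-s_2\le t$ has conditional probability $O(\sqrt n\,t)$, and $s_1-s_2\ge n^{-3/2}$ with probability $1-O(1/n)$.

Finally, the displayed expression is at most $2^{\poly(n)}$ on $[0,3\sqrt n]^m$, and at least $2^{-\poly(n)}$ on $\prod_j[2(m-j)+1,2(m-j)+2]$. The normalized density is thus at most $2^{\poly(n)}$ on the former set. Hence all gaps exceed $2^{-\poly(n)}$ with probability $1-O(1/n)$.
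\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
(a) For almost every $A$, any $m$ columns are independent. Since $s<m$, distinct supports then span distinct $s$-dimensional subspaces. So $b$ almost surely lies in only one of them and determines $x^*$. The Bayes risk is zero, and (\ref{eq:bayes}) applies.

(b) Suppose that the infimum is zero. By Theorem \ref{thm:nec} and the Arzel\`a--Ascoli theorem, a minimizing sequence has a subsequence converging locally uniformly to a continuous $F$. By Fatou's lemma, $F(Ax^*)=x^*$ almost surely. By continuity, $F(Ax)=x$ for every $s$-sparse $x$. But $2s\ge m+1$, so some nonzero vector of $\ker A$ is a difference of two $s$-sparse vectors. This is a contradiction.
\end{proof}

\end{document}
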